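# Short Proofs for Locally Private Succinct Histograms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bassily and Smith (2015) showed that $n$ users holding items from a universe of size $d$ can produce a succinct histogram with error $O(\sqrt{\log(d)/(\epsilon^2 n)})$ under $\epsilon$-local differential privacy. Their protocol takes polynomial time and one bit per user. They also showed that this error is optimal, even under $(\epsilon,\delta)$-privacy. We give short, self-contained proofs of both statements.

In our protocol, each user sends one noisy parity of a random prefix of her item. The analysis is one tail bound for a sum of independent variables and one induction. It needs no codes, sketches, medians or martingales.

The lower bound is one application of the Cauchy–Schwarz inequality to clipped densities. It uses no information theory, allows a larger $\delta$ than the original, and gives the optimal dependence on the failure probability.

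## 1 Introduction

Suppose the maker of a phone keyboard wants to learn which new words are catching on. There are too many possible words to ask about each in turn, and the maker should not learn what any one person typed.

The *local model* formalizes this situation. Each of $n\ge2$ users holds an item $v_i$ from a universe of size $d\ge 2$, and sends a single randomized report $z_i=Q_i(v_i)$ to an untrusted server. The parties may share *public coins*, which are independent of the data. Privacy must hold for every value of these coins.

**Definition 1.1.** A randomizer $Q$ is $(\epsilon,\delta)$-*locally differentially private*, or $(\epsilon,\delta)$-LDP, if
$$\Pr[Q(v)\in S]\le e^{\epsilon}\Pr[Q(v')\in S]+\delta$$
for all items $v,v'$ and all measurable sets $S$. When $\delta=0$ we write $\epsilon$-LDP. A protocol has this property if all of its randomizers do.

Let $f(v)$ be the fraction of users holding $v$. A *succinct histogram* is a short list of items with estimates $\hat f(v)$, where unlisted items get $\hat f(v)=0$. Its *error* is $\max_v|\hat f(v)-f(v)|$. The main theorem of Bassily and Smith [BS15] has two halves, both for $\epsilon=O(1)$.

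- **Upper bound.** There is an $\epsilon$-LDP public-coin protocol with one-bit reports and running time $O(n^{5/2}\,\mathrm{poly}(\log d)\log(1/\beta))$ whose error is $O\big(\frac{\log^{3/2}(1/\beta)}{\epsilon}\sqrt{\frac{\log d}{n}}\big)$ with probability at least $1-\beta$.
- **Lower bound.** If $\delta=o(1/(n\log n))$, then every $(\epsilon,\delta)$-LDP protocol has expected error $\Omega\big(\min\{1,\frac1\epsilon\sqrt{\frac{\log d}{n}}\}\big)$ on some i.i.d. data, whatever its running time.

### 1.1 Our Results

We prove both halves from first principles. Throughout, $\log$ has base 2.

**An Efficient One-Bit Protocol.** For $\epsilon=O(1)$, our protocol runs in time $O(n^{5/2}\log d)$ and, with probability at least $1-\beta$, has error
$$O\left(\frac1\epsilon\sqrt{\frac{\log d+\lceil \log d/\log n\rceil\log(1/\beta)}{n}}\right).$$
For $\beta\le1/2$ this implies the upper bound above, with $\log^{1/2}(1/\beta)$ in place of $\log^{3/2}(1/\beta)$.

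The simplest earlier route to this bound that we know is that of Wu and Wirth [WW22]. They search a tree of prefixes, $\Theta(\log n)$ bits at a time, with a separate group of users for each level. We keep their tree and replace the estimator underneath it, which is where most of their proof lies. They bound three kinds of error separately: the splitting of users into groups, hash collisions, and privacy noise. They then combine hashed estimates by medians, and control the dependent groups with martingale inequalities.

We never condition on the groups. A user's level is one more of her coins, and a user on the wrong level contributes zero. All three kinds of error then lie in a single sum of $n$ independent variables with values in $\{-1,0,1\}$ (Lemma 2.1). The same sums steer the search and serve as the final estimates. The extra machinery of [WW22] buys near-linear server time, which we do not obtain and the theorem does not require.

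**A Lower Bound Without Information Theory.** The proof in [BS15] passes through a degrading channel, a rescaling reduction, privacy amplification, a mutual information bound and Fano's inequality. It then converts from distributions to data sets. We work with empirical frequencies directly and use one change of measure (Lemma 4.1). This gives error $\Omega(\min\{1,\frac1\epsilon\sqrt{\log(d/\beta)/n}\})$ with probability greater than $\beta$. It applies to every $\delta\le 1/(10n)$, and also to $\delta$ as large as a constant times $\epsilon/\sqrt{n\log(d/\beta)}$.

The paper [BS15] also contains a generic compiler that shortens the reports of any pure local protocol to one bit. That is a separate result, which we neither use nor reprove.

### 1.2 Other Related Work

The parts of our protocol are known, and our contribution to the upper bound is the analysis. Prefix search for this problem appears in TreeHist, due to Bassily, Nissim, Stemmer and Thakurta [BNST17], and in the prefix extending method of Wang, Li and Jha [WLJ17]. TreeHist advances one bit at a time and loses a factor $\sqrt{\log n}$. The method of [WLJ17] advances in blocks, but its analysis is approximate. The block length that makes the error optimal is from [WW22]. Applying randomized response [War65] to a random parity is Hadamard randomized response [NXY+16], and the one-level case of Lemma 2.1 is essentially the estimate in [BNST17, Section 3.2].

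The Bitstogram protocol of [BNST17] attains the optimal error for constant $\beta$ using hashing and codes. Bun, Nelson and Stemmer [BNS18] attain it for all $\beta$ using expander-based list-recoverable codes. They also obtained the dependence on $\beta$ in the lower bound, by adding an anti-concentration argument to the bound of [BS15].

Our lower bound combines three familiar ideas:

- comparing many hypotheses with one reference measure through a second moment [Tsy09, Chapter 2];
- the contraction of divergences by private channels [DJW13];
- the fact that $\delta$ can be removed by altering a distribution on a small amount of mass [DRV10].

The closest earlier proof is that of Canonne and Gentle [CG25], who treat $\delta=0$ through the chi-square contraction framework and also cover large $\epsilon$.

## 2 Building Blocks

Fix $\epsilon>0$ and set
$$c=\frac{e^\epsilon+1}{e^\epsilon-1},\qquad b=\lceil\log\min(n,d)\rceil,\qquad L=\left\lceil\frac{\log d}{b}\right\rceil .$$
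Note that $1<c\le 1+2/\epsilon$. We write items as distinct strings of $L$ *letters* from the alphabet $\Gamma=\{0,1\}^b$. For a string $u$ of $|u|\le L$ letters, let $f(u)$ be the fraction of users whose item begins with $u$.

### 2.1 The Basic Randomizer

> **Algorithm 1: Randomizer of user $i$**
>
> *Public coins:* a uniform level $\ell_i\in\{1,\dots,L\}$ and a uniform string $a_i\in\{0,1\}^{b\ell_i}$.
>
> 1. Let $u_i$ consist of the first $\ell_i$ letters of $v_i$.
> 2. Privately draw $\sigma_i=+1$ with probability $e^\epsilon/(e^\epsilon+1)$, and $\sigma_i=-1$ otherwise.
> 3. Send $z_i=\sigma_i\,(-1)^{\langle a_i,u_i\rangle}$.

Here $\langle\cdot,\cdot\rangle$ is the inner product of bit strings. The coins of different users are independent, and $\mathbb E\sigma_i=1/c$.

### 2.2 Estimating the Frequency of a Prefix

For a nonempty string $u$, the server's estimate of $f(u)$ is
$$g(u)=\frac{cL}{n}\sum_{i:\ \ell_i=|u|}z_i\,(-1)^{\langle a_i,u\rangle}.$$

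**Lemma 2.1.** *For every data set, every fixed string $u$ with $1\le|u|\le L$, and every $0<\eta\le1$,*
$$\Pr\big[\,|g(u)-f(u)|>\eta\,\big]\le2\exp\left(-\frac{n\eta^2}{4c^2L}\right).$$

*Proof.* Let $X_i=\sigma_i(-1)^{\langle a_i,\,u\oplus u_i\rangle}$ if $\ell_i=|u|$, and $X_i=0$ otherwise. The $X_i$ are independent, and $\mathbb EX_i^2=1/L$. A random parity of a nonzero string is unbiased, so $\mathbb EX_i$ equals $1/(cL)$ if $v_i$ begins with $u$, and $0$ if not. Hence
$$g(u)-f(u)=\frac{cL}{n}\,S,\qquad\text{where } S=\sum_{i=1}^n(X_i-\mathbb EX_i).$$
Since $e^x\le1+x+x^2$ for $|x|\le1$, every $|\lambda|\le1$ satisfies
$$\mathbb Ee^{\lambda X_i}\le1+\lambda\,\mathbb EX_i+\lambda^2/L\le\exp(\lambda\,\mathbb EX_i+\lambda^2/L).$$
Therefore $\mathbb Ee^{\lambda S}\le e^{n\lambda^2/L}$. Markov's inequality with $\lambda=\pm\eta/(2c)$ bounds the probability of each of the events $\pm S>n\eta/(cL)$ by $\exp\big(\frac{n\eta^2}{4c^2L}-\frac{n\eta^2}{2c^2L}\big)$. ∎

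## 3 Efficient Construction with Optimal Error

The server grows frequent prefixes one letter at a time. The number of strings it must estimate correctly is $2^{O(b)}$, so a union bound costs a factor $O(b)$ in the squared error. Spreading the users over the levels costs a factor $L$. The product $bL$ is $O(\log d)$.

Given $\beta\in(0,1)$, set
$$\eta=2c\sqrt{\frac{L\ln(2\cdot8^b/\beta)}{n}} .$$

> **Algorithm 2: Succinct histogram protocol**
>
> 1. Every user runs Algorithm 1. If $\eta\ge1$, the server returns the empty list.
> 2. Let $H_0$ contain only the empty string.
> 3. For $\ell=1,\dots,L$:
>    - *Examine* every one-letter extension $u$ of a string in $H_{\ell-1}$, and put $u$ in $H_\ell$ if $g(u)\ge2\eta$.
>    - If $|H_\ell|>1/\eta$, abort and return the empty list.
> 4. Return the items $v\in H_L$, with estimates $\hat f(v)=g(v)$.

**Theorem 3.1 (Privacy and cost).** *Algorithm 2 is $\epsilon$-LDP. Each user reads $O(\log d)$ public bits, works for $O(\log d)$ steps and sends one bit. The server works for $O(n^{5/2}\log d)$ steps.*

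*Proof.* Whatever the item and the public coins, each of the two reports has probability $e^\epsilon/(e^\epsilon+1)$ or $1/(e^\epsilon+1)$. This gives privacy.

The user's costs follow from
$$bL<\log d+b\le3\log d.\tag{1}$$
The server searches only if $\eta<1$. Since $\eta^2>L/n$, we then have $L<n$ and $1/\eta<\sqrt n$. So it examines at most $2^b/\eta<2n^{3/2}$ strings per level. If $n_\ell$ users have level $\ell$, each examination at that level takes $O((n_\ell+1)\log d)$ steps. Finally, $\sum_\ell(n_\ell+1)<2n$. ∎

**Theorem 3.2 (Error).** *For every data set, the following hold with probability at least $1-\beta$.*

1. *Every listed item has $f(v)\ge\eta$ and $|\hat f(v)-f(v)|\le\eta$.*
2. *Every unlisted item has $f(v)<3\eta$.*

*In particular, the error is at most $3\eta$. Moreover,*
$$\eta\le2c\sqrt{\frac{12\ln d+\lceil\log d/\log n\rceil\ln(1/\beta)}{n}} .$$

*Proof.* By (1), $L\ln(2\cdot8^b)\le4bL\ln2\le12\ln d$. Also $L\le\lceil\log d/\log n\rceil$, because either $L=1$ or $b\ge\log n$. This gives the bound on $\eta$. If $\eta\ge1$, the empty list satisfies both claims, so assume $\eta<1$. Then $L\le2^b$, since either $2^b\ge d$ and $L=1$, or $2^b\ge n>L$.

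Let $T$ be the set of one-letter extensions of strings $u$ with $|u|<L$ and $f(u)>0$. This set depends on the data alone. At most $\min(n,d)\le2^b$ strings of each length have positive frequency, so $|T|\le L\cdot2^b\cdot2^b\le8^b$. By Lemma 2.1 and a union bound, with probability at least $1-\beta$,
$$|g(u)-f(u)|\le\eta\qquad\text{for all }u\in T.\tag{2}$$

Assume (2). We show by induction that the search never leaves $T$ and never aborts. Suppose all strings in $H_{\ell-1}$ have positive frequency, as the empty string does. Then every string examined at level $\ell$ is in $T$. By (2), every string that is kept has $f(u)\ge g(u)-\eta\ge\eta>0$. The frequencies of strings of one length sum to 1, so $|H_\ell|\le1/\eta$. This completes the induction, and the case $\ell=L$ gives the first claim.

If $v$ is unlisted, let $u$ be its shortest prefix with $u\notin H_{|u|}$. Then $u$ was examined and rejected, so $f(v)\le f(u)\le g(u)+\eta<3\eta$. ∎

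**Notes.**

(a) The formal statement in [BS15] describes the list as exactly the set of items above one threshold. We read it with two thresholds, as its argument requires and as in [BNST17]. A sharp threshold fixed in advance would distinguish data sets that differ in one user, which privacy forbids.

(b) Public coins serve only to shorten the reports. A user can instead draw $(\ell_i,a_i)$ herself and send it along, using $O(\log d)$ bits.

(c) The error analysis works for any block length with $\min(n,d)\le2^b<2d$. If we take $b=\lceil\log\min(n/\beta,d)\rceil$, then $L=1$ or $\ln(1/\beta)\le b$. The error becomes $O(c\sqrt{\log(d/\beta)/n})$, matching Theorem 4.2, and the server's time bound grows by a factor $1/\beta$.

## 4 Tight Lower Bound on the Error

In this section the randomizers $Q_1,\dots,Q_n$ are arbitrary $(\epsilon,\delta)$-LDP algorithms, possibly using public coins. The server may compute its estimates in any way.

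**Our Technique.** We plant one item with frequency about $p$ in a background where it never occurs. An accurate server must name the planted item. If nothing is planted, some item is named with probability only $O(\beta/d)$. Planting it therefore has to raise the probability of an event by a factor of order $d/\beta$, and privacy prevents this unless $np^2\epsilon^2=\Omega(\log(d/\beta))$.

### 4.1 A Change of Measure

Let $P_0$ be a distribution on items, and let $p\in(0,1]$. For an item $v$, let $P_v$ be the distribution that yields $v$ with probability $p$ and a sample from $P_0$ otherwise. We write $\Pr_0$ and $\Pr_v$ for probabilities when the users' items are i.i.d. from $P_0$ and $P_v$, respectively.

**Lemma 4.1.** *Every event $E$ determined by the reports, the public coins and the server's coins satisfies*
$$\Pr\nolimits_v[E]\le np\delta+\sqrt{\Pr\nolimits_0[E]\cdot\exp\big(2np\delta+np^2(e^\epsilon-1)^2\big)} .$$

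We prove the lemma in Section 4.3, after deriving the lower bound from it.

### 4.2 Main Result

**Theorem 4.2 (Lower bound).** *Let $0<\beta\le1/10$ and $n\ln(d/\beta)\ge1600(e^\epsilon-1)^2$. Set*
$$p=\min\left\{1,\ \frac{1}{2(e^\epsilon-1)}\sqrt{\frac{\ln(d/\beta)}{n}}\right\},$$
*and suppose that $\delta\le1/(10np)$. Then for every $(\epsilon,\delta)$-LDP protocol there is a distribution on items such that, on i.i.d. data from it, the error is at least $p/4$ with probability greater than $\beta$.*

Taking $\beta=1/10$ gives expected error at least $p/40$. For $\epsilon=O(1)$ this is $\Omega(\min\{1,\frac1\epsilon\sqrt{\log(d)/n}\})$, and the size hypothesis excludes only finitely many pairs $(n,d)$. Since $p\le1$, every $\delta\le1/(10n)$ is allowed. So the theorem contains the lower bound of [BS15].

*Proof.* Call $\lceil d/2\rceil$ of the items *candidates*, and let $P_0$ be uniform on the remaining items. Suppose that under $P_0$, and under $P_v$ for every candidate $v$, the error is less than $p/4$ with probability at least $1-\beta$.

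Let $E_v$ be the event that $v$ is the only candidate whose estimate is at least $p/4$. These events are disjoint. Under $P_0$ no user holds a candidate, so each of them implies error at least $p/4$. Their probabilities thus sum to at most $\beta$, and some candidate $v$ has $\Pr_0[E_v]\le2\beta/d$. Since $np\delta\le0.1$, $np^2(e^\epsilon-1)^2\le\frac14\ln(d/\beta)$ and $\beta/d\le1/20$, Lemma 4.1 gives
$$\Pr\nolimits_v[E_v]\le0.1+\sqrt{2e^{0.2}(\beta/d)^{3/4}}<0.61 .$$

Under $P_v$ no user holds any other candidate. So $E_v$ occurs whenever $f(v)\ge p/2$ and the error is less than $p/4$. The count $nf(v)$ is binomial, and the size hypothesis gives $p=1$ or $np\ge20$. By Chebyshev's inequality,
$$\Pr\nolimits_v[f(v)<p/2]\le\frac{4(1-p)}{np}\le0.2 .$$
Hence $\Pr_v[E_v]\ge1-0.2-\beta\ge0.7$, a contradiction. ∎

As in [BS15], the hard distributions have at most one significant item, since every other item has probability at most $3/d$. The same proof without the Chebyshev step gives the same bound for estimating the underlying distribution.

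### 4.3 Proof of Lemma 4.1

The right-hand side is concave in $\Pr_0[E]$. By Jensen's inequality, it suffices to prove the lemma with the public coins and the server's coins fixed. The reports are then independent.

Consider one user. Let $q$ be the density of her report when her item is drawn from $P_0$, and $q'$ its density when her item is $v$, both with respect to a common measure. Averaging Definition 1.1 over $P_0$ shows that these two laws satisfy the privacy inequality in both directions. Applying it to the sets $\{q'>e^\epsilon q\}$ and $\{q>e^\epsilon q'\}$ gives
$$\int(q'-e^\epsilon q)_+\le\delta,\qquad\int(e^{-\epsilon}q-q')_+\le\delta .$$
Let $w$ be $q'$ clipped pointwise to the interval $[e^{-\epsilon}q,\ e^\epsilon q]$. Then
$$\int(q'-w)_+\le\delta,\qquad\int(w-q)=\int(w-q')\le\delta,\qquad|w-q|\le(e^\epsilon-1)q .$$

Under $P_v$ the report has density $m=(1-p)q+pq'$. We compare it with $r=(1-p)q+pw$, which is nonnegative and vanishes wherever $q$ does. The three bounds above give
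$$\int\min(m,r)=1-p\int(q'-w)_+\ \ge\ 1-p\delta,\tag{3}$$
$$\int\frac{r^2}{q}=1+2p\int(w-q)+p^2\int\frac{(w-q)^2}{q}\ \le\ \exp\big(2p\delta+p^2(e^\epsilon-1)^2\big).\tag{4}$$

Now index these functions by the user $i$. The product $\prod_i\min(m_i,r_i)$ lies below both $\prod_im_i$ and $\prod_ir_i$. By (3), its total mass is at least $1-np\delta$. Therefore
$$\Pr\nolimits_v[E]=\int_E\prod_im_i\ \le\ np\delta+\int_E\prod_ir_i\ \le\ np\delta+\left(\int_E\prod_iq_i\right)^{1/2}\left(\prod_i\int\frac{r_i^2}{q_i}\right)^{1/2},$$
where the last step is the Cauchy–Schwarz inequality. Since $\int_E\prod_iq_i=\Pr_0[E]$, the lemma follows from (4). ∎
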